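\documentclass{article}
\usepackage{fullpage}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SL}{\mathcal{S}_L}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title{Can the Best Sparse Graph Be Matched in Polynomial Time\\ under Laplacian Constraints?}
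\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of finding the most likely graph with $p$ nodes and at most $s$ edges when the precision matrix of a Gaussian model is required to be a graph Laplacian. The $\ell_1$-norm is known to fail on this problem, and the global guarantees for its nonconvex substitutes assume data drawn from a well-conditioned sparse model. We prove that no such assumption is needed. For every data set in which no two nodes carry identical signals, every $s\ge p-1$ and every $\varepsilon\in(0,1)$, a polynomial-time algorithm returns a connected graph with nonnegative weights and $s\cdot\mathrm{polylog}(p/\varepsilon)$ edges whose log-likelihood is at least that of the best $s$-edge graph, minus $\varepsilon$. Without extra edges the problem is NP-hard, and for general sparse regression the analogous guarantee is ruled out under a standard complexity assumption. The algorithm solves a sequence of convex sub-problems and rounds their solutions. It rests on two structural results: every weighted graph has a localized wavelet frame of low Dirichlet energy, and a Laplacian that is close to a sparse one in this frame can be made sparse at little cost. As a consequence, the oracle inequality of $\ell_0$-penalized likelihood is attained in polynomial time up to logarithmic factors.

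\vspace{.2cm}
\textbf{Keywords:} Sparse graph learning, Graph Laplacian, Cardinality constraint, Effective resistance, Approximation algorithm.
\end{abstract}

\section{Introduction}

A standard way to learn a graph from signals observed on its nodes is to fit a Gaussian model whose precision matrix is a graph Laplacian \citep{egilmez2017}. The graph is meant to be read and computed with, so it should have few edges. The maximum likelihood graph usually has too many.

\citet{ying2020} showed that the usual remedy is unavailable: a strong $\ell_1$ penalty makes the learned graph complete. They used a nonconvex penalty instead and bounded the estimation error of the resulting method. Their analysis requires samples from a Laplacian model with $s$ edges, bounded eigenvalues and no weak edge, and a sample size of order $s\log p$. As they point out, real data sets need not follow the model. For such data the theory does not say how the learned graph compares with other sparse graphs.

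This leaves open the question that all of these penalties are designed to answer. Given arbitrary data and a budget $s$, can one efficiently find a sparse graph that fits the data as well as the best graph with $s$ edges? For linear regression the answer is negative under a standard complexity assumption, even if the budget may be exceeded by a factor much larger than any power of a logarithm \citep{foster2015}. We show that under Laplacian constraints the answer is positive. We make three contributions.
\begin{itemize}
\item We give a polynomial-time algorithm that matches the log-likelihood of the best $s$-edge graph, up to an additive $\varepsilon$, with $s\cdot\mathrm{polylog}(p/\varepsilon)$ edges (Theorem \ref{thm:main}). The overhead does not depend on the data. Some overhead is necessary unless $\mathrm{P}=\mathrm{NP}$ (Theorem \ref{thm:hard}).
\item We construct, for every connected weighted graph, a wavelet frame adapted to its effective resistances (Theorem \ref{thm:frame}). The parameters of the frame are polylogarithmic whatever the degrees, weights and eigenvalues are.
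\item We derive an oracle inequality for data drawn from the model (Corollary \ref{cor:stat}). It needs only polylogarithmically many samples, and it controls both the error and the number of learned edges.
\end{itemize}
These are results about what is possible in polynomial time. The exponent of the logarithm is large, and we do not propose the algorithm for practical use in its present form.

Section \ref{sec:background} states the problem and discusses earlier work. Section \ref{sec:method} describes the frame and the algorithm, Section \ref{sec:theory} gives the guarantees, and Section \ref{sec:conclusion} lists open questions. Appendix \ref{app:theorems} proves the theorems from a few technical lemmas, which are proved in Appendix \ref{app:lemmas}.

\paragraph{Notation}
The node set is $[p]=\{1,\dots,p\}$ with $p\ge3$, and vectors in $\R^p$ are viewed as functions on it. We write $\one_B$ for the indicator of a set $B$, $\one_u$ for that of a node, and $J=\one\one^\top/p$. For a pair $e=\{u,v\}$ with $u<v$, let $b_e=\one_u-\one_v$. For a matrix $X$, $\norm{X}_1$ is the sum of the absolute values of its entries, and $\norm{X}_\Fr$ and $\norm{X}_2$ are the Frobenius and operator norms. The pseudoinverse is $X^\dagger$, and $X_\Omega$ is the restriction to a set $\Omega$ of entries. Distances and projections in $\R^{p\times p}$ refer to $\langle X,Y\rangle=\tr(X^\top Y)$. The letter $C$ denotes an absolute constant that may change from line to line.

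\section{Problem Formulation and Related Work}\label{sec:background}

We first define the cardinality constrained problem and collect some facts about it. We then describe what was known before.

\subsection{Cardinality Constrained Maximum Likelihood}

Let $\SL$ be the set of Laplacians $L=\sum_e w_eb_eb_e^\top$ with $w_e\ge0$ whose edges $\{e:w_e>0\}$ form a connected graph. Let $|L|$ be the number of edges. Given a sample covariance matrix $S$, the negative log-likelihood is, up to normalization,
\[
F(L)=-\log\det(L+J)+\tr(SL).
\]
We assume only that $S_e:=b_e^\top Sb_e>0$ for all pairs $e$. This says that no two nodes carry identical signals, and without it $F$ is unbounded below. For $p-1\le s\le\binom p2$, the problem is
\begin{equation}\label{eq:problem}
\OPT_s=\min\{F(L): L\in\SL,\ |L|\le s\}.
\end{equation}

The effective resistance of a pair $e=\{u,v\}$ in $L$ is $R_e=R(u,v)=b_e^\top L^\dagger b_e$. We use three classical facts \citep{lyons2016}: $R$ is a metric, and
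\begin{equation}\label{eq:foster}
\sum_e w_eR_e=p-1,\qquad |b_e^\top L^\dagger b_{e'}|\le R_e\quad\text{for all pairs } e,e'.
\end{equation}
For $L,L'\in\SL$, let $\mu_1,\dots,\mu_{p-1}$ be the nonzero eigenvalues of $L^\dagger L'$, and put
\[
\D(L',L)=\sum_i\phi(\mu_i),\qquad \phi(\mu)=\mu-1-\log\mu .
\]
This is the Bregman divergence of $F$. It equals $2\,\mathrm{KL}\big(N(0,L^\dagger)\,\|\,N(0,L'^\dagger)\big)$. We have
\begin{align}
F(L')-F(L)&=\D(L',L)+\langle S-L^\dagger,L'-L\rangle,\label{eq:bregman}\\
\tr(L^\dagger L')&\le 2(p-1)+2\D(L',L),\label{eq:trace}
\end{align}
where \eqref{eq:trace} follows from $\mu\le2+2\phi(\mu)$. The ratio $\phi(\mu)/(\mu-1)^2$ is decreasing, and $\phi(\mu)/(\mu-1)$ is increasing for $\mu>1$. Hence
\begin{equation}\label{eq:phi}
\phi(\mu)\ge\tfrac14\min\{(\mu-1)^2,|\mu-1|\}\ \ (\mu>0),\qquad
\phi(\mu)\le4(\mu-1)^2\log p\ \ (\mu\ge p^{-3}).
\end{equation}
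Finally, for any costs $c_e>0$ the convex problem
\begin{equation}\label{eq:weighted}
\min_{L\in\SL}\ -\log\det(L+J)+\sum_ec_ew_e
\end{equation}
has a unique solution. It satisfies $R_e\le c_e$ for all $e$, with equality on its edges \citep{ying2020,pavez2022}.

\subsection{Related Work}

For $s=p-1$, problem \eqref{eq:problem} is a minimum spanning tree problem \citep{lu2018}. For larger $s$, most methods minimize $F$ plus a nonconvex or adaptive penalty \citep{ying2020,ying2021,medvedovsky2023}. Their guarantees concern stationary points, or estimation under a well-conditioned true model. \citet{pavez2022} proved without eigenvalue assumptions that the unpenalized estimator has divergence $O(p\sqrt{\log p/n})$ from the true model, a rate that does not improve with sparsity. \citet{kelner2020} recover the graph of an attractive Gaussian model without a condition number bound, assuming that the data follow such a model and that no edge is weak.

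For arbitrary data, the closest result we know is that of \citet{echave2026}. They apply the spectral sparsifier of \citet{batson2012} to the unpenalized solution. With $k$ edges this changes the model by $O(p^2/k)$ in divergence. That bound does not use the existence of a good $s$-edge graph, and it falls below a constant only when $k$ is of order $p^2$. \citet{khosoussi2016} approximate the largest log-determinant obtainable by adding edges to a connected graph, but there the weights are fixed in advance. General algorithms for sparse convex optimization exceed the budget by a factor proportional to a restricted condition number \citep{shalev2010,axiotis2021}. For $F$ this number is at least of order $p$ already at a path.

Changing the basis in which the $\ell_1$-norm is taken is an established idea. \citet{kelner2021} use it for sparse regression when the dependency graph has small treewidth, and \citet{sharpnack2013} build wavelets from spanning trees. The frame constructed here applies to all weighted graphs, and its low energy plays the role of a restricted eigenvalue condition.

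We also borrow several tools. These are clustering by exponential shifts \citep{miller2013}, tree embeddings \citep{frt2004} and their use for transport norms \citep{charikar2002}, a convex relaxation of subspace fitting \citep{lerman2015}, iterated rounding in the style of \citet{beck1981}, and composite mirror descent \citep{duchi2010}.

\section{Proposed Method}\label{sec:method}

The method has two stages. The first penalizes the $\ell_1$-norm of the Laplacian in a frame that depends on the current graph. In keeping with the finding of \citet{ying2020}, this stage is not expected to produce a sparse graph. Its purpose is to produce a graph that is cheap to round, and the second stage rounds it.

\subsection{$\ell_1$-norm in a Resistance Frame}

\begin{definition}\label{def:frame}
Let $L\in\SL$, $K\ge1$ and $Q\ge p$. A matrix $\Psi=[\psi_1,\dots,\psi_N]\in\R^{p\times N}$ is a \emph{$(K,Q)$-frame} for $L$ if the following hold.
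\begin{enumerate}
\item $\psi_i^\top L\psi_i\le1$ for every $i$.
\item For every pair $e$, $\norm{\Psi^\top b_e}_1\le K\sqrt{R_e}$. Moreover, there is a set $I_e$ of at most $K$ indices such that $\sum_{i\notin I_e}|\psi_i^\top b_e|\le\sqrt{R_e}/Q$.
\item There are $z_1,\dots,z_N\in K\cdot\conv\{\pm b_e/\sqrt{R_e}: e\text{ a pair}\}$ such that $f-\sum_i(z_i^\top f)\psi_i$ is constant for every $f\in\R^p$.
\end{enumerate}
We write $\norm{X}_\Psi=\norm{\Psi^\top X\Psi}_1$.
\end{definition}

The first condition gives $F$ curvature in the frame coordinates. The second says that a graph with few edges has few significant coordinates. The third says that no information is lost: if $X$ is symmetric and $X\one=0$, then
\begin{equation}\label{eq:synthesis}
X=\sum_{i,j}(\psi_i^\top X\psi_j)\,z_iz_j^\top .
\end{equation}
On a path one should think of hat functions at all dyadic scales, and on an expander of indicators of nodes. The main difficulty in general is that a bump around a node of high degree has large energy.

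\begin{theorem}\label{thm:frame}
There is an absolute constant $C_0$ such that every $L\in\SL$ has a $(C_0\log^9Q,\,Q)$-frame for every $Q\ge p$. A randomized algorithm computes one in expected time polynomial in $p$ and $\log(\max_eR_e/\min_eR_e)$.
\end{theorem}

Theorem \ref{thm:frame} is proved in Appendix \ref{app:frame}.

\subsection{Proposed Algorithm}

Fix $\varepsilon\in(0,1)$ and a sufficiently large absolute constant $C_1$. Set
\begin{equation}\label{eq:params}
\begin{gathered}
Q=\lceil4p^2/\varepsilon\rceil,\qquad K=C_0\log^9Q,\qquad M=C_1K^2\log p,\qquad q=\lfloor\log_2Q\rfloor+1,\\
d=8q^2s,\qquad k=\lceil144M^4s\log p\rceil,\qquad T=\lceil12(Q+1)p\log p/\varepsilon\rceil .
\end{gathered}
\end{equation}

We first measure how expensive a graph is to round. For $L\in\SL$, let $A_e=L^{\dagger/2}b_eb_e^\top L^{\dagger/2}$, so that $\norm{A_e}_\Fr=R_e$. Define
\begin{equation}\label{eq:alpha}
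\alpha(L)=\max\Big\{\frac1Q,\ \min_{0\preceq P\preceq I,\ \tr P\le d}\ \sum_ew_e\norm{A_e-P(A_e)}_\Fr\Big\},
\end{equation}
where $P$ ranges over self-adjoint linear maps on $\R^{p\times p}$. The inner problem is a semidefinite program. It is small when the matrices $A_e$ lie near a subspace of dimension $d$. Taking $P=0$ gives $\alpha(L)\le p-1$.

Given an iterate $L_t$ with frame $\Psi_t$, we put
\begin{equation}\label{eq:G}
\lambda_t=\frac{\alpha(L_t)}{M^3s},\qquad G_t=\lambda_t\,\Psi_t\sign(\Psi_t^\top L_t\Psi_t)\Psi_t^\top,
\end{equation}
with the sign taken entrywise. Thus $G_t$ is a subgradient of $\lambda_t\norm{\cdot}_{\Psi_t}$ at $L_t$. The next iterate is
\begin{equation}\label{eq:update}
L_{t+1}=\arg\min_{L\in\SL}\ F(L)+\langle G_t,L\rangle+Q\,\D(L,L_t).
\end{equation}
Since $\lambda_t\le M^{-3}$, the second frame condition gives
\begin{equation}\label{eq:Gbound}
|b_e^\top G_tb_{e'}|\le\sqrt{R_e(L_t)R_{e'}(L_t)} .
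\end{equation}
So \eqref{eq:update} is the weighted $\ell_1$ problem \eqref{eq:weighted} with the positive costs
\begin{equation}\label{eq:costs}
c_e=\frac{S_e+b_e^\top G_tb_e+QR_e(L_t)}{Q+1}\in\Big[\frac{S_e}{Q+1},\ S_e+R_e(L_t)\Big].
\end{equation}
The sub-problems have the same form as those of \citet{ying2020}. Here, however, the cost of a pair depends on the whole current graph and not only on the weight of that pair.

\begin{algorithm}
\caption{\textsf{Sparse graph learning}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $S$, $s$, $\varepsilon$.
\STATE $L_0\leftarrow\arg\min_{L\in\SL}F(L)$.
\FOR{$t=0,\dots,T-1$}
\STATE Compute a $(K,Q)$-frame $\Psi_t$ for $L_t$, and compute $\alpha(L_t)$.
\STATE Obtain $\hat L_t$ from $L_t$ by Algorithm \ref{alg:round}, and $L_{t+1}$ by \eqref{eq:G} and \eqref{eq:update}.
\ENDFOR
\ENSURE The $\hat L_t$ with the smallest value of $F$.
\end{algorithmic}
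\end{algorithm}

\begin{algorithm}
\caption{\textsf{Rounding}}\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE $S$, $L$, $k$, $\alpha=\alpha(L)$, and a minimizer $P$ in \eqref{eq:alpha}.
\STATE Let $U$ be the span of the eigenvectors of $P$ with eigenvalue above $1/2$. Fix a maximum weight spanning tree of $L$.
\STATE For each edge set $a_e=\dist(A_e,U)+\alpha R_e/(p-1)$, $\ y_e=a_ew_e$ and $B_e=(A_e-\proj_UA_e)/a_e$.
\STATE Set $y'=y$ and $\bar y=3\alpha/k$. Call an edge \emph{free} if it is outside the tree and $0<y'_e<\bar y$.
\WHILE{at least $4d+4$ edges are free}
\STATE Find a unit vector $x$, supported on the free edges, with $\norm{\sum_ex_eB_e}_\Fr^2\le2$ and
\[
\sum_ex_e=0,\qquad\sum_e\frac{x_e}{a_e}(S_e-R_e)=0,\qquad\sum_e\frac{x_e}{a_e}\proj_UA_e=0 .
\]
\STATE On the line $y'+\R x$, take the segment on which the free coordinates lie in $[0,\bar y]$. Move $y'$ to the endpoint with the smaller value of $\Phi(y')=\norm{\sum_e(y'_e-y_e)B_e}_\Fr^2-2\norm{y'}^2$.
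\ENDWHILE
\ENSURE The Laplacian with weights $y'_e/a_e$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

We first bound the likelihood and the size of the learned graph. We then show that extra edges cannot be avoided, and finally turn to estimation error. Only the last part assumes anything about the origin of the data.

\subsection{Analysis of Likelihood and Sparsity}

\begin{theorem}\label{thm:main}
Let $S_e>0$ for all pairs $e$, let $p-1\le s\le\binom p2$, and let $\varepsilon\in(0,1)$. Algorithm \ref{alg:main} always returns $\hat L\in\SL$ with
\[
F(\hat L)\le\OPT_s+\varepsilon\qquad\text{and}\qquad|\hat L|\le\Gamma s,\quad\text{where }\Gamma=C\log^{77}(p/\varepsilon).
\]
It solves $\mathrm{poly}(p,1/\varepsilon)$ convex programs of the forms \eqref{eq:weighted} and \eqref{eq:alpha}. Its remaining work takes expected time polynomial in $p$, $1/\varepsilon$ and $\log(\max_eS_e/\min_eS_e)$.
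\end{theorem}

The proof is in Appendix \ref{app:main}. The error $\varepsilon$ refers to the whole objective and is not divided by $p$. For example, if $s=O(p)$, then a graph of polylogarithmic average degree comes within $1/p$ of the global optimum of \eqref{eq:problem}. We have made no attempt to reduce the exponent.

Theorem \ref{thm:main} is also a statement about sparsifying a given graph $L^\circ$. If $S=(L^\circ)^\dagger$, then $F(L)-F(L^\circ)=\D(L,L^\circ)$ by \eqref{eq:bregman}. So the output approximates $L^\circ$ in Kullback--Leibler divergence as well as the best $s$-edge graph for that particular $L^\circ$, up to $\varepsilon$.

The theorem also covers the $\ell_0$ penalty, which nonconvex penalties are designed to imitate.

\begin{corollary}\label{cor:l0}
Let $\tau>0$. Run Algorithm \ref{alg:main} for every $s$, and let $\hat L$ be the output with the smallest value of $F(\hat L)+\tau|\hat L|$. Then
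\[
F(\hat L)+\tau|\hat L|\le\min_{L\in\SL}\{F(L)+\Gamma\tau|L|\}+\varepsilon .
\]
\end{corollary}

\subsection{Analysis of Computational Hardness}

\begin{theorem}\label{thm:hard}
It is NP-hard to find $L\in\SL$ with $|L|\le s$ and $F(L)\le\OPT_s+1/(400p)$. This holds even if $s=p$, $S\succeq0$ and every $S_e$ lies in $\{1,1+1/p\}$.
\end{theorem}

Hence Theorem \ref{thm:main} cannot hold with $\Gamma=1$ unless NP-hard problems can be solved in expected polynomial time. One edge beyond a spanning tree already makes the exact problem hard. The proof is in Appendix \ref{app:hard}.

\subsection{Analysis of Estimation Error}

\begin{corollary}\label{cor:stat}
There is an absolute constant $C_2$ with the following property. Let $S=\frac1n\sum_{j=1}^nx_jx_j^\top$, where the $x_j$ are independent samples from $N(0,(L^\circ)^\dagger)$ and $L^\circ\in\SL$ is arbitrary. Suppose that $\tau:=C_2\log^{73}(pn)/n\le1$, and let $\hat L$ be the estimator of Corollary \ref{cor:l0} with $\varepsilon=1/n$. Then, with probability at least $1-1/p$,
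\[
\D(\hat L,L^\circ)+\tau|\hat L|\le\min_{L\in\SL}\big\{3\D(L,L^\circ)+4\Gamma\tau|L|\big\}.
\]
\end{corollary}

The proof is in Appendix \ref{app:stat}. If $L^\circ$ has $s$ edges, then $\hat L$ has at most $4\Gamma s$ edges and $\D(\hat L,L^\circ)\le s\cdot\mathrm{polylog}(pn)/n$. The error per node can therefore vanish when $n$ is far below $p$. Once $\D(\hat L,L^\circ)<1/4$, \eqref{eq:phi} gives $\|\hat L-L^\circ\|_\Fr\le2\norm{L^\circ}_2\D(\hat L,L^\circ)^{1/2}$. Up to logarithms this is the Frobenius rate of \citet{ying2020}, obtained without a lower bound on the edge weights or on the spectral gap.

\section{Conclusions and Discussions}\label{sec:conclusion}

We have shown that the best sparse graph under Laplacian constraints can be matched in polynomial time on arbitrary data, at the price of a polylogarithmic factor in the number of edges. The sign constraints that make the plain $\ell_1$-norm ineffective are also what make this possible. They give the maximum principle behind the frame, and they prevent cancellation among the edges that join two disjoint clusters.

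Three questions remain. First, our bounds leave open whether a constant overhead is achievable. Second, the algorithm uses many iterations and large semidefinite programs, and a fast version would be valuable. Third, we do not know whether Theorem \ref{thm:main} extends to general $M$-matrices or to graphs with a prescribed number of components.

\appendix

\section{Proofs of Theorems}\label{app:theorems}

We state the technical lemmas first and then prove the results of Sections \ref{sec:method} and \ref{sec:theory}. For a given $L\in\SL$ and $f\in\R^p$, write $\nabla_ef=b_e^\top f$ and
\[
\En(f)=f^\top Lf,\qquad\Lip(f)=\max_e\frac{|\nabla_ef|}{R_e},\qquad[f]=\max_e\frac{|\nabla_ef|}{\sqrt{R_e}},\qquad\ell=\lfloor\log_2p\rfloor+1,
\]
where the maxima are over all pairs.

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:cores}
Let $L\in\SL$, $\omega>0$ and $\xi\in\R^p$. Define the \emph{core} of a node $c$ by
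\[
V_c=\{u: R(u,c)-\xi_c\le R(u,c')-\xi_{c'}-\omega\ \text{ for all }c'\ne c\}.
\]
One can compute in polynomial time a family $\mathcal G$ of functions $[p]\to[0,1]$ and a linear map $\Pi:\R^p\to\R^p$ such that:
\begin{enumerate}
\item each $\gamma\in\mathcal G$ has $\En(\gamma)\le544\ell^2/\omega$ and $\Lip(\gamma)\le8\ell/\omega$, and at most $\ell^2$ members of $\mathcal G$ are nonzero at any node;
\item $\Pi g=\sum_{\gamma\in\mathcal G}\pm g(v_\gamma)\gamma$, with signs and nodes $v_\gamma$ that do not depend on $g$;
\item $\Pi g=g(c)$ on $V_c$, $\ \norm{\Pi g}_\infty\le\norm g_\infty$, and $\Lip(\Pi g)\le24\ell\norm g_\infty/\omega$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:curv}
Let $\Psi$ be a $(K,Q)$-frame for $L$, let $L'\in\SL$ and $\beta=\D(L',L)$. Let $E$ be a set of at most $s$ pairs, where $p-1\le s\le p^2$, and let $\Omega=\bigcup_{e\in E}I_e\times I_e$. Then
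\[
\norm{(\Psi^\top(L'-L)\Psi)_\Omega}_1\le CK^2\big(\sqrt{s\beta}+\beta\big).
\]
If $E$ contains all edges of $L'$, then also $\norm{(\Psi^\top L'\Psi)_{\Omega^c}}_1\le4K(s+\beta)/Q$.
\end{lemma}

\begin{lemma}\label{lem:subspace}
Let $\Psi$ be a $(K,Q)$-frame for $L$, and let $L^\star\in\SL$ have at most $s$ edges. Let $d=8q^2s$ with $q=\lfloor\log_2Q\rfloor+1$. Then
\[
\alpha(L)\le C\log p\,\Big(K^2\norm{L-L^\star}_\Psi+\frac{s+\D(L^\star,L)}Q\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:round}
Let $L\in\SL$. The Laplacian $L_{\mathrm{tree}}$ of a maximum weight spanning tree of $L$, with the weights of $L$, satisfies $p^{-3}L\preceq L_{\mathrm{tree}}\preceq L$. Algorithm \ref{alg:round} stops after at most $\binom p2$ steps and returns $L'\in\SL$ with
\[
|L'|\le k+4d+p+2,\qquad F(L')\le F(L)+\frac{72\,\alpha(L)^2\log p}k .
\]
\end{lemma}

\begin{lemma}[\citealp{frt2004}]\label{lem:frt}
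For every metric $R$ on $p$ points there is a random ultrametric $\rho$ on the same points such that $\rho_e\ge R_e$ always and $\mathbb E\rho_e\le CR_e\log p$, for every pair $e$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:frame}}\label{app:frame}

\begin{proof}
We approximate a function at a single scale by averaging Lemma \ref{lem:cores} over random shifts. We then sum over scales and invert the resulting map. For a small absolute constant $c_0\in(0,1/2)$, set
\[
\kappa=c_0/\ell^3,\qquad\nu=c_0^2/\ell^5,\qquad m=\lceil3\log(4p^2)/\nu\rceil,\qquad\Lambda=\log(4pm)\le C\ell\log(1/c_0).
\]

\emph{Step 1: one scale.} Given $r>0$, put $\sigma=\kappa r$ and $\omega=\nu\sigma$. Draw $m$ independent vectors $\xi$, each with independent exponential entries of mean $\sigma$. We call these draws copies, and apply Lemma \ref{lem:cores} to each.

Fix $u$ and consider the numbers $R(u,c)-\xi_c$, $c\in[p]$. By the memoryless property, the gap between the two smallest is less than $x$ with probability at most $x/\sigma$ \citep{miller2013}. To see this, condition on the minimizer $c$ and on all shifts other than $\xi_c$; the gap then stochastically dominates an exponential variable of mean $\sigma$. If the gap is at least $\omega+2R(u,v)$, the triangle inequality puts $u$ and $v$ in a common core. By the Chernoff bound and a union bound, the following hold with probability at least $1/2$:
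\begin{itemize}
\item[(a)] all shifts in all copies are at most $\Lambda\sigma$;
\item[(b)] for all nodes $u,v$, possibly equal, the fraction of copies in which $u$ and $v$ are not in a common core is at most $2(\omega+2R(u,v))/\sigma$.
\end{itemize}
Indeed, the failure probabilities are at most $pm\,e^{-\Lambda}$ and $p^2e^{-\nu m/3}$, and each is at most $1/4$. Both properties can be checked, and we resample until they hold. Let $\Pi_r$ be the average of the $m$ maps $\Pi$.

Let $\norm g_\infty\le1$ and $\Lip(g)\le1/r$. We claim that for every pair $e=\{u,v\}$,
\begin{equation}\label{eq:onescale}
|\nabla_e(\Pi_rg-g)|\le13\Lambda\min\Big\{\kappa,\frac{R_e}r\Big\}+100\min\Big\{\nu,\frac{\ell R_e}{\kappa r}\Big\}.
\end{equation}
If $u\in V_c$, then $R(u,c)\le\xi_c\le\Lambda\sigma$, so $|\Pi g(u)-g(u)|\le\Lambda\kappa$. Hence a copy in which both $u$ and $v$ lie in cores has $|\nabla_e(\Pi g-g)|\le2\Lambda\kappa$. If the core is the same, this quantity is also at most $R_e/r$. If the cores differ, adding their defining inequalities gives $R_e\ge\omega$, so by (b) such copies form a fraction at most $6R_e/\sigma$. Together these give the first term of \eqref{eq:onescale}. By (b), the copies in which $u$ or $v$ lies in no core form a fraction at most $4\nu$. Each of them has $|\nabla_e(\Pi g-g)|\le\min\{4,25\ell R_e/\omega\}$, which gives the second term.

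\emph{Step 2: splitting a function into scales.} Let $H_rf(u)=\sum_v\pi_u(v)f(v)$, where $\pi_u(v)=e^{-R(u,v)/r}/Z_u$ is a probability vector. Since $Z_u\ge1$, the quantity $\sum_v\pi_u(v)R(u,v)/r$ is at most the entropy of $\pi_u$, hence at most $\ell$. Suppose $[f]\le1$. Then $\sum_v\pi_u(v)|f(v)-f(u)|\le\sqrt{\ell r}$, and we obtain
\begin{equation}\label{eq:smooth}
\norm{H_rf-f}_\infty\le\sqrt{\ell r},\qquad\Lip(H_rf)\le7\sqrt{\ell/r}.
\end{equation}
For the second bound, first let $R(u,u')\le r$. Then $|\pi_{u'}(v)/\pi_u(v)-1|\le e^{2R(u,u')/r}-1\le7R(u,u')/r$, and we use
\[
H_rf(u')-H_rf(u)=\sum_v(\pi_{u'}(v)-\pi_u(v))(f(v)-f(u)).
\]
If $R(u,u')>r$, the increment is at most $\sqrt{R(u,u')}+2\sqrt{\ell r}\le3R(u,u')\sqrt{\ell/r}$.

Let $r$ range over the powers of two from $r_-$ to $r_+$. Here $r_-$ is the largest one not exceeding $\min_eR_e/(256\ell)$, and $r_+$ is the smallest one that is at least $56^2\ell\max_eR_e$. Put $g_r=H_rf-H_{2r}f$. By \eqref{eq:smooth},
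\[
\Big[f-\sum_rg_r\Big]\le[f-H_{r_-}f]+[H_{2r_+}f]\le\tfrac14,
\]
and $g_r/(12\sqrt{\ell r})$ satisfies the hypotheses of \eqref{eq:onescale}. Define the linear map $\mathcal Tf=\sum_r\Pi_rg_r$. Summing two geometric series gives
\begin{equation}\label{eq:geom}
\sum_r\sqrt r\,\min\{x,y/r\}\le7\sqrt{xy}\qquad(x,y>0).
\end{equation}
Therefore
\[
[f-\mathcal Tf]\le\tfrac14+C\sqrt\ell\,\big(\Lambda\sqrt\kappa+\sqrt{\ell\nu/\kappa}\big)\le\tfrac14+C\sqrt{c_0}\log(1/c_0).
\]
Fix $c_0$ so that this is at most $1/2$. The map $\mathcal T$ sends constants to zero, and $[\cdot]$ is a norm on $\R^p$ modulo constants. On that space $\mathcal T$ is thus invertible, with $[\mathcal T^{-1}f]\le2[f]$.

\emph{Step 3: the frame.} Let $\Psi$ have one column $\psi=\sqrt r\,\gamma/B_0$ for each scale $r$, each copy and each $\gamma\in\mathcal G$ of that copy, where $B_0=24\ell^9/c_0^3$. Since $\omega=c_0^3r/\ell^8$, Lemma \ref{lem:cores} gives $\En(\psi)\le1$, which is the first frame condition. It also gives $|\nabla_e\psi|\le\sqrt r\min\{1,R_e/r\}$.

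At each scale, at most $2m\ell^2\le C\ell^8$ columns have $\nabla_e\psi\ne0$. So $\norm{\Psi^\top b_e}_1\le C\ell^8\sqrt{R_e}$ by \eqref{eq:geom}. The scales with $|\log_2(r/R_e)|>j$ contribute at most $C\ell^82^{-j/2}\sqrt{R_e}$ to this sum, which is below $\sqrt{R_e}/Q$ for some $j\le C\log Q$. Let $I_e$ consist of the columns at the other scales with $\nabla_e\psi\neq0$. Then $|I_e|\le C\ell^8\log Q$, and the second condition holds.

By part 2 of Lemma \ref{lem:cores}, $\mathcal Tf$ is a combination of the columns. Its coefficients are linear in $f$ and bounded by $12\sqrt\ell\,B_0[f]/m\le C\ell^4[f]$. Applying this to $\mathcal T^{-1}f$ gives vectors $z_i$ such that $f-\sum_i(z_i^\top f)\psi_i$ is constant and $|z_i^\top f|\le C\ell^4[f]$ for all $f$. Since $[\cdot]$ is the support function of $\conv\{\pm b_e/\sqrt{R_e}\}$, the third condition follows.

There are $O(\ell+\log(\max_eR_e/\min_eR_e))$ scales, and each takes expected polynomial time.
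\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:l0}}\label{app:main}

\begin{proof}
Let $L^\star$ attain \eqref{eq:problem}, and put $\beta_t=\D(L^\star,L_t)$.

\emph{Step 1: one iterate is nearly stationary against $L^\star$.} The objective of \eqref{eq:update} has Bregman divergence $(Q+1)\D$, and $L_{t+1}$ minimizes it over a convex set containing $L^\star$. Hence
\begin{equation}\label{eq:threepoint}
F(L_{t+1})+\langle G_t,L_{t+1}-L^\star\rangle+Q\,\D(L_{t+1},L_t)+(Q+1)\beta_{t+1}\le F(L^\star)+Q\beta_t .
\end{equation}
Let $H=L_t^{1/2}G_tL_t^{1/2}$, and let $w$ be the weights of $L_t$. By \eqref{eq:Gbound} and \eqref{eq:foster},
\[
\norm H_\Fr^2=\sum_{e,e'}w_ew_{e'}(b_e^\top G_tb_{e'})^2\le p^2 .
\]
Minimize $\langle G_t,L-L_t\rangle+Q\,\D(L,L_t)$ over all $L$ that are positive definite on $\one^\perp$ and vanish on $\one$. The minimum is $Q\log\det(I+H/Q)-\tr H$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, this is at least $-p^2/Q$. So \eqref{eq:threepoint} gives
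\[
F(L_{t+1})-F(L^\star)+\langle G_t,L_t-L^\star\rangle+\beta_t\le(Q+1)(\beta_t-\beta_{t+1})+p^2/Q .
\]
We sum this over $0\le t<T$. In the sum we may replace $F(L_{t+1})$ by $F(L_t)$, because $F(L_0)\le F(L_T)$. By the optimality of $L_0$ and Lemma \ref{lem:round} applied to $L_0$,
\[
\beta_0\le F(L^\star)-F(L_0)\le F(L_{\mathrm{tree}})-F(L_0)\le3p\log p .
\]
With $Q$ and $T$ as in \eqref{eq:params}, some $t<T$ therefore satisfies
\begin{equation}\label{eq:good}
F(L_t)+\beta_t+\langle G_t,L_t-L^\star\rangle\le\OPT_s+\varepsilon/2 .
\end{equation}
Fix this $t$ and drop it from the notation.

\emph{Step 2: that iterate has likelihood to spare.} Put $\alpha=\alpha(L)$ and $\eta=\sqrt{s\beta}+\beta+s/Q$. Define $\Omega$ as in Lemma \ref{lem:curv} from the edges of $L^\star$. The triangle inequality, applied separately on $\Omega$ and on its complement, gives
\begin{align*}
\norm{L-L^\star}_\Psi&\le\norm L_\Psi-\norm{L^\star}_\Psi+2\norm{(\Psi^\top(L^\star-L)\Psi)_\Omega}_1+2\norm{(\Psi^\top L^\star\Psi)_{\Omega^c}}_1\\
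&\le\norm L_\Psi-\norm{L^\star}_\Psi+CK^2\eta,
\end{align*}
where the second line is Lemma \ref{lem:curv}. If $C_1$ is large enough, Lemma \ref{lem:subspace} now yields
\[
\alpha/M\le\norm{L-L^\star}_\Psi+\eta\le\norm L_\Psi-\norm{L^\star}_\Psi+M\eta .
\]
By \eqref{eq:G}, $\langle G,L-L^\star\rangle\ge\lambda(\norm L_\Psi-\norm{L^\star}_\Psi)\ge\lambda\alpha/M-\lambda M\eta$. Since $\lambda M\le M^{-2}\le1/4$ and $s/Q\le\varepsilon$,
\[
\lambda M\eta\le\tfrac12\lambda^2M^2s+\tfrac12\beta+\tfrac14\beta+\tfrac14\varepsilon .
\]
Substitute these bounds and $\lambda=\alpha/(M^3s)$ into \eqref{eq:good}. We obtain
\begin{equation}\label{eq:spare}
F(L)+\frac\beta4+\frac{\alpha^2}{2M^4s}\le\OPT_s+\frac{3\varepsilon}4 .
\end{equation}

\emph{Step 3: rounding.} By Lemma \ref{lem:round}, rounding $L$ increases $F$ by at most $72\alpha^2\log p/k\le\alpha^2/(2M^4s)$. So \eqref{eq:spare} gives $F(\hat L_t)\le\OPT_s+\varepsilon$, and the output is at least as good. Every rounded iterate has at most $k+4d+p+2\le Cs\log^{77}Q$ edges, since $M\le C\log^{19}Q$.

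\emph{Step 4: running time.} It remains to bound the resistance ratio in Theorem \ref{thm:frame}. The optimality conditions of \eqref{eq:weighted} and the upper bound in \eqref{eq:costs} give $R_e(L_t)\le(t+1)S_e$. They also give $\sum_ec_ew_e=p-1$, so the total weight of $L_t$ is at most $p(Q+1)/\min_eS_e$. Every resistance is at least the reciprocal of the total weight. The ratio is thus at most $p(Q+1)T\max_eS_e/\min_eS_e$. This proves the theorem.

For Corollary \ref{cor:l0}, compare $\hat L$ with the output of the run with $s=|L|$.
\end{proof}

\begin{remark}
We have described the algorithm with exact solutions of its convex programs, but inverse polynomial accuracy suffices. An additive error $1/Q$ in \eqref{eq:alpha} is absorbed in Lemma \ref{lem:subspace}. An error $\zeta$ in the value of \eqref{eq:update} changes $L_{t+1}$ by a factor $1\pm O(\sqrt\zeta)$ in the semidefinite order. It therefore changes \eqref{eq:threepoint} by $O(Q\sqrt\zeta\,(p+\beta_{t+1}))$. For $\zeta$ a small enough inverse polynomial in $p/\varepsilon$, this is absorbed by the unused terms $\beta/4$ and $\varepsilon/4$ in \eqref{eq:spare}.
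\end{remark}

\subsection{Proof of Theorem \ref{thm:hard}}\label{app:hard}

\begin{proof}
We reduce from the Hamiltonian cycle problem. Given a graph $\mathcal H$ on $[p]$, let $\bar A$ be the adjacency matrix of its complement, and put $S=\frac12(I-J)(I-\bar A/p)(I-J)\succeq0$. Then $S_e=1$ on the edges of $\mathcal H$ and $S_e=1+1/p$ elsewhere. So $F(L)=F_0(L)+\frac1p\sum_{e\notin\mathcal H}w_e$, where $F_0$ is the objective with all $S_e=1$.

Any $L\in\SL$ with $|L|\le p$ is supported on a connected graph with exactly one cycle, say of length $j$. Let $\tilde L$ have weight $1-1/j$ on that cycle and weight $1$ on the other edges. All its edges have resistance $1$, so \eqref{eq:bregman} gives $F_0(L)=F_0(\tilde L)+\D(L,\tilde L)$. By the matrix-tree theorem,
\[
F_0(\tilde L)=p-1-\log p-g(j),\qquad g(j)=\log j+(j-1)\log(1-1/j).
\]
Also $g'(j)=2/j+\log(1-1/j)\ge1/(2j)$ for $j\ge2$. Put $v=p-1-\log p-g(p)$. If $\mathcal H$ is Hamiltonian, then $\OPT_p\le v$.

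Suppose that $\mathcal H$ is not Hamiltonian. If $j<p$, then $F(L)\ge v+1/(2p)$. If $j=p$, the cycle contains a pair $e\notin\mathcal H$. When $w_e\ge1/3$, we get $F(L)\ge v+1/(3p)$. When $w_e<1/3$, we have $\|L-\tilde L\|_2\ge1/3$ and $\|\tilde L\|_2\le4$. Some nonzero eigenvalue of $\tilde L^\dagger L$ then differs from $1$ by at least $1/12$, and $\D(L,\tilde L)\ge1/576$ by \eqref{eq:phi}. In every case $F(L)\ge v+1/(200p)$. Accuracy $1/(400p)$ therefore decides whether $\mathcal H$ is Hamiltonian.
\end{proof}

\subsection{Proof of Corollary \ref{cor:stat}}\label{app:stat}

\begin{proof}
For this proof only, let $Q=pn$ and $K=C_0\log^9Q$, and let $\Psi$ be a $(K,Q)$-frame for $L^\circ$. Put $\Xi=S-(L^\circ)^\dagger$ and $\delta=C\sqrt{\log p/n}$. Apply Bernstein's inequality for products of Gaussian variables and a union bound. With probability at least $1-1/p$,
\[
|b_e^\top\Xi b_{e'}|\le\delta\sqrt{R_e(L^\circ)R_{e'}(L^\circ)}\qquad\text{for all pairs }e,e'.
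\]
On this event $|z_i^\top\Xi z_j|\le\delta K^2$. By \eqref{eq:synthesis}, $|\langle\Xi,X\rangle|\le\delta K^2\norm X_\Psi$ for every symmetric $X$ with $X\one=0$.

Fix $L\in\SL$, and put $\beta=\D(L,L^\circ)$ and $\hat\beta=\D(\hat L,L^\circ)$. Let $E$ be the union of the edge sets of $L$ and $\hat L$, and let $s=|E|$. Apply Lemma \ref{lem:curv} to both $L$ and $\hat L$, with reference $L^\circ$. With $\theta=C\delta K^4$, this gives
\[
|\langle\Xi,\hat L-L\rangle|\le\theta\Big(\sqrt{s(\beta+\hat\beta)}+\beta+\hat\beta+\frac sQ\Big).
\]
Choose $C_2$ so that $\tau\ge16\theta^2$. Then $1/Q\le\theta\le1/4$, and the right side is at most
\[
\tfrac12(\beta+\hat\beta)+2\theta^2s\le\tfrac12(\beta+\hat\beta)+\tfrac\tau8(|L|+|\hat L|).
\]
By \eqref{eq:bregman}, $F(\hat L)-F(L)=\hat\beta-\beta+\langle\Xi,\hat L-L\rangle$. Corollary \ref{cor:l0} therefore yields
\[
\tfrac12\hat\beta+\tfrac78\tau|\hat L|\le\tfrac32\beta+(\Gamma+\tfrac18)\tau|L|+1/n .
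\]
Since $1/n\le\tau$, $|L|\ge2$ and $\Gamma\ge1$, the claim follows.
\end{proof}

\section{Proofs of Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:cores}}

\begin{proof}
\emph{Step 1: the average capacity of a core is small.} The cores are disjoint. Let $\mathcal A$ be any nonempty set of nodes with nonempty cores. For $c\in\mathcal A$, let $h_c$ minimize $\En$ among functions equal to $1$ on $V_c$ and to $0$ on the other cores of $\mathcal A$. Then $Lh_c$ vanishes off these cores. By the maximum principle and uniqueness, $h_c\ge0$ and $\sum_{c\in\mathcal A}h_c=\one$. We claim that
\begin{equation}\label{eq:capacity}
\sum_{c\in\mathcal A}\En(h_c)\le2|\mathcal A|/\omega\qquad\text{and}\qquad\Lip(h_c)\le\En(h_c).
\end{equation}

Put $t_c(u)=(\xi_c-R(u,c))/\omega$, and let $\pi(u)$ be the Euclidean projection of $t(u)=(t_c(u))_{c\in\mathcal A}$ onto the probability simplex. On $V_c$ the coordinate $t_c$ exceeds all others by at least $1$, so $\pi_c=1$ there. Hence $\pi_c$ has the boundary values of $h_c$, and $\En(h_c)\le\En(\pi_c)$. A projection onto a convex set satisfies $\norm{\pi(u)-\pi(v)}^2\le\langle\pi(u)-\pi(v),t(u)-t(v)\rangle$. Summing over the edges gives $\sum_c\En(\pi_c)\le\sum_c\pi_c^\top Lt_c$.

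Now expand $R(u,c)=L^\dagger_{uu}+L^\dagger_{cc}-2L^\dagger_{uc}$. Terms that do not depend on $u$ are annihilated by $L$. The term $L^\dagger_{uu}$ does not depend on $c$, and it drops out because $\sum_c\pi_c=\one$. Therefore
\[
\sum_c\pi_c^\top Lt_c=\frac2\omega\sum_c\pi_c^\top(I-J)\one_c\le\frac{2|\mathcal A|}\omega .
\]

For the second claim, $Lh_c$ is nonnegative on $V_c$, nonpositive elsewhere, and sums to zero. Its positive mass is $h_c^\top Lh_c=\En(h_c)$. So $Lh_c$ is a combination of vectors $\pm b_{e'}$ with nonnegative coefficients summing to $\En(h_c)$. By \eqref{eq:foster}, $|\nabla_eh_c|=|b_e^\top L^\dagger Lh_c|\le\En(h_c)R_e$.

\emph{Step 2: peeling.} Let $\mathcal A_0$ be the set of all nodes with nonempty cores. Given a nonempty $\mathcal A_j$, let $h^{(j)}_c$ be the functions of Step 1 for $\mathcal A_j$, and put
\[
\mathcal B_j=\{c\in\mathcal A_j:\En(h_c^{(j)})\le4/\omega\},\qquad\mathcal A_{j+1}=\mathcal A_j\setminus\mathcal B_j .
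\]
By \eqref{eq:capacity}, $|\mathcal A_{j+1}|\le|\mathcal A_j|/2$. So $\mathcal A_{j_0}$ is empty for some $j_0\le\ell$. For $c\in\mathcal B_j$, define
\[
\chi_c=\max\{2h^{(j)}_c-1,0\},\qquad\chi^{(j)}=\sum_{c\in\mathcal B_j}\chi_c .
\]
Within a round $j$ the $\chi_c$ have disjoint supports, so $\chi^{(j)}=\max_{c\in\mathcal B_j}\chi_c$. We have $\En(\chi_c)\le16/\omega$. Both $\chi_c$ and $\chi^{(j)}$ take values in $[0,1]$ and have $\Lip\le8/\omega$.

Given $g$, set $f_{j_0}=0$ and
\[
f_j=(1-\chi^{(j)})f_{j+1}+\sum_{c\in\mathcal B_j}g(c)\chi_c\qquad(j=j_0-1,\dots,0),
\]
and let $\Pi g=f_0$. Each step is pointwise a convex combination, so $\norm{f_j}_\infty\le\norm g_\infty$. At most two terms of the sum are nonzero on any pair of nodes, so $\Lip(f_j)\le\Lip(f_{j+1})+24\norm g_\infty/\omega$. If $c\in\mathcal B_j$, then $f_j=g(c)$ on $V_c$. For $i<j$ we have $c\in\mathcal A_i\setminus\mathcal B_i$, so $\chi^{(i)}$ vanishes on $V_c$ and this value is kept. This proves part 3.

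Summing the identities $f_j-f_{j+1}=\sum_{c\in\mathcal B_j}\chi_c\,(g(c)-f_{j+1})$ and unrolling $f_{j+1}$ gives
\[
\Pi g=\sum_{c\in\mathcal A_0}g(c)\chi_c-\sum_{j<j'}\ \sum_{c\in\mathcal B_j,\,c'\in\mathcal B_{j'}}g(c')\,\chi_c\,\vartheta_{j,c'},\qquad\vartheta_{j,c'}=\chi_{c'}\prod_{j<i<j'}(1-\chi^{(i)}).
\]
Let $\mathcal G$ consist of the functions $\chi_c$ and $\chi_c\vartheta_{j,c'}$ in this formula. This proves part 2. At any node at most $\ell$ of the $\chi_c$ are nonzero, and hence at most $\ell^2$ members of $\mathcal G$ are. Each member is a product of at most $\ell$ factors with values in $[0,1]$, so it has $\Lip\le8\ell/\omega$.

\emph{Step 3: the products have low energy.} We use a discrete Caccioppoli inequality. Let $c\in\mathcal B_j$ and $\chi=\chi_c$, and let $h=h_a^{(i)}$ with $i>j$ and $a\in\mathcal A_i$. Write $\overline f$ for the average of $f$ over the two ends of an edge. The function $\chi$ vanishes on the cores of $\mathcal A_i$, which support $Lh$. Hence
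\[
0=(\chi^2h)^\top Lh=\sum_ew_e\Big(\overline{\chi^2}\,(\nabla_eh)^2+2\,\overline\chi\,\overline h\,\nabla_e\chi\,\nabla_eh\Big).
\]
By Cauchy--Schwarz and $\overline\chi^{\,2}\le\overline{\chi^2}$,
\[
\sum_ew_e\overline{\chi^2}(\nabla_eh)^2\le4\sum_ew_e\overline h^{\,2}(\nabla_e\chi)^2 .
\]
The functions $h^{(i)}_a$, $a\in\mathcal A_i$, are nonnegative and sum to one. Summing over $a$ therefore gives
\begin{equation}\label{eq:cacc}
\sum_ew_e\overline{\chi^2}\sum_{a\in\mathcal A_i}(\nabla_eh_a^{(i)})^2\le4\En(\chi).
\end{equation}
The function $\vartheta=\vartheta_{j,c'}$ has at most one factor from each round $i>j$. The increment of that factor on $e$ is at most $2\max_a|\nabla_eh^{(i)}_a|$. So $(\nabla_e\vartheta)^2\le4\ell\sum_{i>j}\sum_a(\nabla_eh_a^{(i)})^2$. Using $\nabla_e(\chi\vartheta)=\overline\chi\,\nabla_e\vartheta+\overline\vartheta\,\nabla_e\chi$ and \eqref{eq:cacc}, we conclude that
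\[
\En(\chi\vartheta)\le2(16\ell^2+1)\En(\chi)\le544\ell^2/\omega . \qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:curv}}

\begin{proof}
Let $g_e=\Psi^\top b_e$, let $w'$ be the weights of $L'$, and let $X=\Psi^\top(L'-L)\Psi$. For $e\in E$, the entries of $g_eg_e^\top$ outside $\Omega$ have total absolute value at most $2KR_e/Q$. Since $\sum_ew'_eR_e\le2(s+\beta)$ by \eqref{eq:trace}, the second claim follows.

For the first claim, note that $\norm X_1\le K^2\sum_e(w_e+w'_e)R_e\le K^2(3s+2\beta)$. This suffices if $\beta\ge s$. So assume $\beta<s$, in which case $\sum_e(w_e+w'_e)R_e\le5s$. For any vector $x$, splitting the sum at $I_e$ gives
\begin{equation}\label{eq:bessel}
\Big(\sum_i|x_i||g_{e,i}|\Big)^2\le2K\sum_ix_i^2g_{e,i}^2+\frac{2R_e}{Q^2}\norm x^2 .
\end{equation}
Summing with the weights $w_e$ and using $\En(\psi_i)\le1$ shows that $W=L^{1/2}\Psi$ has $\norm W_2^2\le CK$.

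Write $X=W^\top YW$ with $Y=L^{\dagger/2}(L'-L)L^{\dagger/2}$. Split $Y=Y_1+Y_2$ spectrally, into the eigenvalues at most $1$ and those above $1$. By \eqref{eq:phi}, $\norm{Y_1}_\Fr^2\le4\beta$ and $\tr Y_2\le4\beta$. Let $X_1=W^\top Y_1W$, and let $y_i$ be the diagonal entries of the positive semidefinite matrix $W^\top Y_2W$. Then
\[
\norm{X_1}_\Fr\le CK\sqrt\beta,\qquad\sum_iy_i\le CK\beta,\qquad\psi_i^\top(L+L')\psi_i\le3+y_i .
\]

Define the positive semidefinite matrix $\Theta$ by $\Theta_{ij}=\sum_e(w_e+w'_e)|g_{e,i}||g_{e,j}|$. Then $|X_{ij}|\le\Theta_{ij}$ and $\one^\top\Theta\one\le5K^2s$. Put $x_i=\min\{\sqrt{y_i},1\}$. By \eqref{eq:bessel} and $s\le Q^2$,
\[
x^\top\Theta x\le2K\sum_i(3+y_i)x_i^2+10\norm x^2\le CK\sum_iy_i\le CK^2\beta .
\]
For every entry,
\[
|X_{ij}|\le|(X_1)_{ij}|+\min\{\sqrt{y_iy_j},\Theta_{ij}\}\le|(X_1)_{ij}|+\sqrt{x_ix_j\Theta_{ij}}+(x_i+x_j)\Theta_{ij}.
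\]
The middle term covers the case $y_i,y_j\le1$, and the last term covers the other case. Sum over $\Omega$, which has at most $K^2s$ elements, and apply Cauchy--Schwarz:
\[
\norm{X_\Omega}_1\le\sqrt{|\Omega|}\Big(\norm{X_1}_\Fr+\sqrt{x^\top\Theta x}\Big)+2\sqrt{x^\top\Theta x}\sqrt{\one^\top\Theta\one}\le CK^2\sqrt{s\beta}. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:subspace}}

\begin{proof}
Orthogonal projections of rank at most $d$ are feasible in \eqref{eq:alpha}. So it suffices to find a random subspace $U$ with $\dim U\le d$ for which $\mathbb E\sum_ew_e\dist(A_e,U)$ obeys the stated bound.

Take $\rho$ from Lemma \ref{lem:frt} for the resistance metric of $L$, and round its nonzero values up to powers of $4$. It remains an ultrametric. Its balls, including the singletons, form a laminar family of fewer than $2p$ sets. Call the balls other than $[p]$ \emph{clusters}. For a cluster $B$, let $B^+$ be the smallest ball strictly containing it, and let $\sigma_B$ be the square root of the $\rho$-diameter of $B^+$. If $B\subsetneq B'$ are clusters, then $\sigma_{B'}\ge2\sigma_B$. Choose a node $v_B$ in each ball, and put $\zeta_B=\one_{v_B}-\one_{v_{B^+}}$. By telescoping and $\rho\ge R$,
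\begin{equation}\label{eq:haar}
b_e=\sum_B(\one_B^\top b_e)\,\zeta_B,\qquad\big\|L^{\dagger/2}\zeta_B\big\|\le\sigma_B .
\end{equation}

The clusters containing exactly one end of $e$ form two chains, and they all have $\sigma_B\le\sqrt{\rho_e}$. Hence the seminorm $\mathcal N(z)=\sum_B\sigma_B|\one_B^\top z|$ satisfies $\mathcal N(b_e)\le4\sqrt{\rho_e}$. Call such a cluster \emph{main} for $e$ if $\sigma_B\ge\sqrt{\rho_e}/Q$. There are at most $2q$ main clusters, and the others contribute at most $4\sqrt{\rho_e}/Q$ to $\mathcal N(b_e)$. Put
\[
m_e(B,B')=\sigma_B\sigma_{B'}|\one_B^\top b_e|\,|\one_{B'}^\top b_e| .
\]
It follows that
\begin{equation}\label{eq:tail}
\sum_{B,B'\text{ not both main for }e}m_e(B,B')\le32\rho_e/Q .
\end{equation}

Let $\mathcal P$ be the set of ordered pairs $(B,B')$ of the following two kinds:
\begin{itemize}
\item $B$ and $B'$ are both main for the same edge of $L^\star$;
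\item $B$ and $B'$ are nested or equal, and $1/Q\le\sigma_B/\sigma_{B'}\le Q$.
\end{itemize}
Then $|\mathcal P|\le4q^2s+4pq\le d$. Let $U$ be the span of the matrices $L^{\dagger/2}\zeta_B\zeta_{B'}^\top L^{\dagger/2}$ with $(B,B')\in\mathcal P$. By \eqref{eq:haar},
\[
\dist(A_e,U)\le\sum_{(B,B')\notin\mathcal P}m_e(B,B').
\]

Two nested clusters that are both main for some $e$ form a pair in $\mathcal P$. So the nested pairs outside $\mathcal P$ are covered by \eqref{eq:tail}. For disjoint $B$ and $B'$, the product $(\one_B^\top b_e)(\one_{B'}^\top b_e)$ is nonpositive for every $e$. Because the weights are nonnegative, nothing cancels, and
\begin{align*}
\sum_ew_em_e(B,B')&=\sigma_B\sigma_{B'}|\one_B^\top L\one_{B'}|\\
&\le\sigma_B\sigma_{B'}|\one_B^\top(L-L^\star)\one_{B'}|+\sum_ew^\star_em_e(B,B'),
\end{align*}
where $w^\star$ are the weights of $L^\star$. Summed over pairs outside $\mathcal P$, the last term is again covered by \eqref{eq:tail}. Expanding $L-L^\star$ by \eqref{eq:synthesis}, we obtain
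\[
\sum_ew_e\dist(A_e,U)\le\sum_{i,j}|\psi_i^\top(L-L^\star)\psi_j|\,\mathcal N(z_i)\mathcal N(z_j)+\frac{32}Q\sum_e(w_e+w^\star_e)\rho_e .
\]

Finally we take expectations. By the convexity of $\mathcal N^2$ and the third frame condition,
\[
\mathbb E\,\mathcal N(z_i)^2\le K^2\max_e\frac{16\,\mathbb E\rho_e}{R_e}\le CK^2\log p .
\]
By Cauchy--Schwarz the same bound holds for $\mathbb E\,\mathcal N(z_i)\mathcal N(z_j)$. By \eqref{eq:foster} and \eqref{eq:trace}, $\mathbb E\sum_e(w_e+w_e^\star)\rho_e\le C(s+\D(L^\star,L))\log p$. This proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:round}}

\begin{proof}
The ends of any edge $e$ are joined by a tree path of fewer than $p$ edges, each of weight at least $w_e$. By Cauchy--Schwarz, $w_eb_eb_e^\top\preceq pL_{\mathrm{tree}}$. Summing over $e$ gives $L\preceq p^3L_{\mathrm{tree}}$.

In Algorithm \ref{alg:round} we have $\dim U\le2d$ and $\dist(A_e,U)\le2\norm{A_e-P(A_e)}_\Fr$. With \eqref{eq:foster} this gives $\sum_ey_e\le3\alpha=k\bar y$. Also $\norm{B_e}_\Fr\le1$.

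Suppose that $m\ge4d+4$ edges are free. The three displayed conditions amount to at most $2d+2$ linear equations, so their solution space has dimension at least $m/2$. The quadratic form $\norm{\sum_ex_eB_e}_\Fr^2$ has trace at most $m$. Hence some vector in any orthonormal basis of the solution space gives it a value of at most $2$, and the required $x$ exists. Along this direction $\Phi$ is concave, so moving to the better endpoint does not increase $\Phi$. Each step leaves at least one more edge non-free, which bounds the number of steps.

The sum $\sum_ey'_e$ never changes, so at the end at most $k$ edges have $y'_e\ge\bar y$. Every other remaining edge is a tree edge or a free edge. This gives the bound on $|L'|$. The tree weights are unchanged, so $L'\in\SL$ and $L'\succeq p^{-3}L$.

Let $Y=L^{\dagger/2}(L'-L)L^{\dagger/2}$. The third condition on $x$ gives $Y=\sum_e(y'_e-y_e)B_e$. Only the initially free coordinates have moved, and they stay in $[0,\bar y]$. So $\Phi(y')\le\Phi(y)$ yields
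\[
\norm Y_\Fr^2\le2\big(\norm{y'}^2-\norm y^2\big)\le2\bar y\sum_ey'_e\le18\alpha^2/k .
\]
The second condition on $x$ gives $\langle S-L^\dagger,L'-L\rangle=0$. By \eqref{eq:bregman} and \eqref{eq:phi},
\[
F(L')-F(L)=\D(L',L)\le4\norm Y_\Fr^2\log p\le72\alpha^2\log p/k. \qedhere
\]
\end{proof}

\end{document}
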